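# An augmented Lagrangian method for non-Lipschitz programming without the basic qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the sum of a smooth function and a lower semicontinuous function under smooth constraints, assuming that the objective is bounded below and that a feasible point is known. We add an acceptance test, based on smoothed exact penalty steps, to the augmented Lagrangian method of Chen, Guo, Lu, and Ye. With safeguarded multipliers, every accumulation point at which a condition called proximal exactness holds is a Karush–Kuhn–Tucker (KKT) point, and the corresponding multipliers are bounded. Without safeguarding, the KKT conclusion holds if the iterates are bounded and the condition holds at all their accumulation points. Proximal exactness is strictly weaker than the hypotheses of Chen et al. and does not imply asymptotic M-regularity. For $\ell_q$ and $\ell_0$ regularizers on a polyhedron, it follows from an error bound for the constraints restricted to the support. In that case the safeguarded method identifies the support, and the restricted error bound is also necessary for its multipliers to be bounded for every smooth term.

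**Key words.** non-Lipschitz programming, augmented Lagrangian method, error bound, bounded multipliers

**AMS subject classifications.** 90C26, 90C30, 65K05

## 1. Introduction.

This paper concerns the problem

$$\min_{x\in\mathcal X}\ f(x)+\Phi(x)\quad\text{s.t.}\quad c(x)=0,\ d(x)\le0. \tag{1.1}$$

Here $f:\mathbb R^n\to\mathbb R$, $c:\mathbb R^n\to\mathbb R^m$, and $d:\mathbb R^n\to\mathbb R^p$ are $C^1$, the function $\Phi:\mathbb R^n\to\mathbb R$ is lower semicontinuous, and the closed set $\mathcal X$ describes the constraints that are not penalized. The feasible set is denoted by $\mathcal F$. Throughout, $f+\Phi$ is bounded below on $\mathcal X$ and a point $x^{\rm feas}\in\mathcal F$ is known.

Building on Lu and Zhang [14], Chen, Guo, Lu, and Ye [4] gave an augmented Lagrangian (AL) method for (1.1) whose accumulation points are feasible. Their main result [4, Theorem 3.1] states that such a point $x^*$ is a KKT point if the basic qualification (BQ)

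$$-\partial^\infty\Phi(x^*)\cap\mathcal N_{\mathcal F}(x^*)=\{0\} \tag{1.2}$$

holds, together with the relaxed constant positive linear dependence condition (RCPLD) for the systems defining $\mathcal F$ and $\mathcal X$. Kruger and Mehlitz [12] observed that the proof also needs $\Phi(x^k)\to\Phi(x^*)$.

Later work on safeguarded AL methods has followed two lines. De Marchi, Jia, Kanzow, and Mehlitz [6] allow lower semicontinuous $\Phi$. They obtain KKT points under asymptotic M-regularity (AM-regularity), again assuming convergence of the function values. Andreani, Haeser, Prado, and Secchin [1] show, for smooth problems with locally Lipschitz constraint gradients, that the local error bound is the weakest constraint qualification giving bounded multipliers. Kanzow and Krüger [11] extend the boundedness result to locally Lipschitz $\Phi$ and show by example that it can fail for non-Lipschitz $\Phi$.

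These results leave a gap for sparse regularizers such as $\Phi(x)=\sum_i|x_i|^q$ with $0<q<1$. A local minimizer is then a KKT point as soon as the constraints *restricted to its support* are regular [4, Corollary 2.1]; see Guo and Ye [9] for related results on exact penalization. It is asserted in [4, Theorem 3.2] that the same is true of accumulation points of the AL method. Example 4.1 below disproves this, even for subproblems solved to local optimality.

The difficulty lies in the order of two limits. For a fixed penalty parameter, the cusp of $|x_i|^q$ dominates the penalty near $x^*$. The neighborhood in which it does so may shrink as the parameter grows, and the iterates may never enter it. We therefore test each AL iterate against trial points computed with exact penalty parameters that stay fixed. Our results are as follows.

- We introduce a condition called proximal exactness (PE). It follows from the hypotheses of [4, Theorem 3.1], even with RCPLD weakened to error bounds (Theorem 2.1 and Corollary 2.1). For a class of steep regularizers, it follows from a restricted error bound alone (Theorem 2.2). The class contains $\ell_q$ and $\ell_0$ when $\mathcal X$ is a polyhedron, and Schatten-$q$ and rank when $\mathcal X$ is the whole space. PE can hold where BQ, the unrestricted error bound, and AM-regularity all fail (Example 2.1).
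- With safeguarding, PE at an accumulation point gives the KKT conditions, bounded multipliers, and convergence of the function values along the subsequence (Theorem 3.1). With the unsafeguarded updates of [4], the KKT conditions follow if the iterates are bounded and PE holds at all their accumulation points. The known guarantee under AM-regularity is retained.
- For steep regularizers that are bounded below and smooth on the restricted set, the restricted error bound is necessary as well as sufficient for the safeguarded method to have bounded multipliers for every $f$ (Theorem 4.1).

Several ingredients are borrowed. Safeguarding is standard [3], and the smoothing of the exact penalty is of the type used in [16]. Excluding infeasible stationary points is a classical requirement on exact penalties [7]. Our notion of steepness is modeled on lower bound theory [5] and identifiable sets [8]. Additional trial points are used in [15] to avoid nonstationary limits in low-rank optimization.

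Section 2 studies PE, section 3 presents the method and its convergence, and section 4 treats sharpness.

### 1.1. Notation and terminology.

Let $\delta_C$ be the indicator function of a set $C$ and $\mathcal B_r(x)$ the closed ball of radius $r$ about $x$. Put

$$\Psi:=\Phi+\delta_{\mathcal X},\qquad J:=f+\Psi,\qquad G:=(c,d),\qquad Y:=\mathbb R^m\times\mathbb R^p_+ .$$

Let $P$ be the projection onto $Y$, let $\nabla G$ be the transposed Jacobian, and let $v(x):=\|P(G(x))\|$ be the constraint violation. Where $v>0$, the function $v$ is $C^1$ and

$$\nabla v(x)=\nabla G(x)e(x),\qquad e(x):=P(G(x))/v(x),\qquad \langle e(x),G(x)\rangle=v(x). \tag{1.3}$$

Note that $\langle y,G(x)\rangle\le0$ for $y\in Y$ and $x\in\mathcal F$.

The regular, limiting, and horizon subdifferentials are $\hat\partial$, $\partial$, and $\partial^\infty$. The regular and limiting normal cones are $\hat{\mathcal N}$ and $\mathcal N$. We write $x^j\to_\theta x$ if $x^j\to x$ and $\theta(x^j)\to\theta(x)$. We use the following facts about lower semicontinuous functions [17, Proposition 8.7, Theorem 9.13, Corollary 10.9].

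- The mappings $\partial\theta$ and $\partial^\infty\theta$ are outer semicontinuous along $x^j\to_\theta x$. If also $\xi^j\in\partial\theta(x^j)$ and $t_j\to\infty$, then any limit of $\xi^j/t_j$ lies in $\partial^\infty\theta(x)$.
- If $\theta$ is Lipschitz near $x$, then $\partial^\infty\theta(x)=\{0\}$.
- If $-\partial^\infty\theta_1(x)\cap\partial^\infty\theta_2(x)=\{0\}$, then $\partial(\theta_1+\theta_2)(x)\subseteq\partial\theta_1(x)+\partial\theta_2(x)$.

## 2. Qualification conditions.

In this section $x^*\in\mathcal F$ is fixed.

**Definition 2.1.** *The point $x^*$ is a KKT point of* (1.1)*, with multiplier $y\in Y$, if*

$$0\in\nabla f(x^*)+\partial\Psi(x^*)+\nabla G(x^*)y,\qquad\langle y,G(x^*)\rangle=0 .$$

**Definition 2.2.** *For $R,s>0$ let*

$$E(x):=J(x)+Rv(x)+\tfrac s2\|x-x^*\|^2 .$$

*The pair $(R,s)$ is admissible at $x^*$ if there is $\alpha>0$ such that*

$$\operatorname{dist}(0,\partial E(x))\ge\alpha\quad\text{whenever } v(x)>0\text{ and }E(x)<J(x^*)+\alpha. \tag{2.1}$$

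*Proximal exactness (PE) holds at $x^*$ if some pair is admissible.*

Only one pair is required, with no uniformity as $R\to\infty$. If $\alpha\le1$ and $E(x)<J(x^*)+\alpha$, then

$$J(x)<J(x^*)+\alpha,\qquad s\|x-x^*\|^2\le2\,(J(x^*)+1-\inf J). \tag{2.2}$$

On bounded subsets of $\{v>0\}$, a small change of $(R,s)$ adds to $E$ a $C^1$ function that is uniformly small together with its gradient. By (2.2), the admissible pairs therefore form an open set.

We give two sufficient conditions for PE. Let $C\subseteq\mathcal X$ be closed with $x^*\in C$. We say that the *error bound holds on $C$* at $x^*$ if, for some $\kappa>0$,

$$\operatorname{dist}(x,C\cap\mathcal F)\le\kappa\,v(x)\quad\text{for all }x\in C\text{ near }x^*. \tag{2.3}$$

Following [13], $C$ is *super-regular* at $x^*$ if, for each $\epsilon>0$, we have $\langle\zeta,x'-x\rangle\le\epsilon\|\zeta\|\|x'-x\|$ for all $x,x'\in C$ near $x^*$ and all $\zeta\in\mathcal N_C(x)$. Convex sets and smooth manifolds are super-regular. Super-regularity implies $\mathcal N_C(x^*)=\hat{\mathcal N}_C(x^*)$.

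**Lemma 2.1.** *Let $C$ be super-regular at $x^*$ and satisfy* (2.3)*. Let $\theta:\mathbb R^n\to\mathbb R$ be lower semicontinuous with $-\partial^\infty\theta(x^*)\cap\mathcal N_{C\cap\mathcal F}(x^*)=\{0\}$. Then there is $a>0$ such that*

$$\operatorname{dist}\big(0,\partial(\theta+\delta_C)(x)+R\nabla v(x)\big)\ge aR$$

*whenever $R\ge1/a$, $x\in C\setminus\mathcal F$, $\|x-x^*\|<a$, and $\theta(x)<\theta(x^*)+a$.*

*Proof.* Otherwise there are $R_j\to\infty$, points $x^j\to_\theta x^*$ in $C\setminus\mathcal F$, and $\xi^j\in\partial(\theta+\delta_C)(x^j)$ with $\xi^j+R_j\nabla v(x^j)=o(R_j)$.

Since $\mathcal N_C(x^*)=\hat{\mathcal N}_C(x^*)\subseteq\hat{\mathcal N}_{C\cap\mathcal F}(x^*)$, we have $-\partial^\infty\theta(x^*)\cap\mathcal N_C(x^*)=\{0\}$. By outer semicontinuity, the same holds at $x^j$ for large $j$. Hence $\xi^j=u^j+\zeta^j$ with $u^j\in\partial\theta(x^j)$ and $\zeta^j\in\mathcal N_C(x^j)$.

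Put $t_j:=R_j+\|\zeta^j\|$. Along a subsequence, $\zeta^j/t_j\to\zeta\in\mathcal N_C(x^*)$ and $R_je(x^j)/t_j\to y\in Y$. By (1.3), $\langle y,G(x^*)\rangle=0$. Thus $x^*$ maximizes $\langle y,G(\cdot)\rangle$ on $\mathcal F$, and

$$b:=\zeta+\nabla G(x^*)y\in\hat{\mathcal N}_{C\cap\mathcal F}(x^*).$$

Also $u^j/t_j\to-b$, so $-b\in\partial^\infty\theta(x^*)$. It follows that $b=0$, that is, $\zeta^j+R_j\nabla v(x^j)=o(t_j)$. As $\nabla v(x^j)$ is bounded, this gives $\|\zeta^j\|=O(R_j)$ and then

$$\zeta^j/R_j+\nabla v(x^j)\to0. \tag{2.4}$$

Let $\bar x^j$ be a nearest point to $x^j$ in $C\cap\mathcal F$, and put $\Delta_j:=\|x^j-\bar x^j\|>0$. Super-regularity, (1.3), and (2.3) yield

$$\langle\zeta^j/R_j+\nabla v(x^j),x^j-\bar x^j\rangle\ge\langle e(x^j),G(x^j)-G(\bar x^j)\rangle-o(\Delta_j)\ge\Delta_j/\kappa-o(\Delta_j).$$

This contradicts (2.4). ∎

**Theorem 2.1.** *Suppose that $\mathcal X$ is super-regular at $x^*$, the error bound holds on $\mathcal X$, and BQ* (1.2) *holds. Then, for every sufficiently large $s$, the pair $(R,s)$ is admissible for all sufficiently large $R$.*

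*Proof.* Take $a$ from Lemma 2.1 with $C=\mathcal X$ and $\theta=f+\Phi$, and let $\alpha:=\min\{1,a\}$. For large $s$, (2.2) shows that the lemma applies to every $x$ considered in (2.1). For $R\ge s+1/a$ we obtain $\operatorname{dist}(0,\partial E(x))\ge aR-sa\ge1$. ∎

In particular, if $\Phi$ is locally Lipschitz and $\mathcal X=\mathbb R^n$, the usual error bound implies PE.

**Corollary 2.1.** *Let $\mathcal X$ be given by $C^1$ equalities and inequalities. Suppose that BQ holds at $x^*$ and that the systems defining $\mathcal X$ and $\mathcal F$ have local error bounds there. Then PE holds at $x^*$. In particular, the hypotheses of* [4, Theorem 3.1(iii)] *imply PE.*

*Proof.* The error bound for $\mathcal F$ gives (2.3) with $C=\mathcal X$, so we only need super-regularity of $\mathcal X$. Let $G^{\rm e}$ and $P^{\rm e}$ be the analogues of $G$ and $P$ for the system defining $\mathcal X$, and let $\kappa$ be its error bound constant. For $x,x'\in\mathcal X$ near $x^*$, $u:=x'-x$, and $\zeta\in\hat{\mathcal N}_{\mathcal X}(x)$, we have as $t\downarrow0$

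$$t\langle\zeta,u\rangle\le\|\zeta\|\operatorname{dist}(x+tu,\mathcal X)+o(t)\le\kappa\|\zeta\|\,\|P^{\rm e}(G^{\rm e}(x)+t\nabla G^{\rm e}(x)^Tu)\|+o(t).$$

The last norm is convex in $t$ and vanishes at $t=0$. Since $P^{\rm e}(G^{\rm e}(x'))=0$, it follows that

$$\langle\zeta,u\rangle\le\kappa\|\zeta\|\,\|G^{\rm e}(x)+\nabla G^{\rm e}(x)^Tu-G^{\rm e}(x')\|.$$

This inequality passes to limiting normals and proves super-regularity.

For the last assertion, RCPLD implies the constant rank of the subspace component condition [2], and that condition implies a local error bound for $C^1$ systems [10]. ∎

Under the hypotheses of [4, Theorem 3.1(iii)], the sum rule gives $\partial\Psi(x^*)\subseteq\partial\Phi(x^*)+\mathcal N_{\mathcal X}(x^*)$, and $\mathcal N_{\mathcal X}(x^*)$ is generated by the active constraint gradients [4, Proposition 2.2]. Definition 2.1 then implies the KKT conditions as stated in [4].

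The second sufficient condition does not involve BQ.

**Definition 2.3.** *The function $\Psi$ is steep along a closed set $C\subseteq\mathcal X$ at $x^*\in C$ if*

(a) *$C$ is super-regular at $x^*$, and the restriction of $\Psi$ to $C$ is Lipschitz near $x^*$;*

(b) *for some $\ell\ge0$, $\Psi(x)\ge\Psi(x^*)-\ell\|x-x^*\|$ for all $x$ near $x^*$;*

(c) *$\operatorname{dist}(0,\partial\Psi(x))\to\infty$ as $x\to_\Psi x^*$ with $x\notin C$.*

**Theorem 2.2.** *Suppose that $\Psi$ is steep along $C$ at $x^*$ and the error bound holds on $C$. Then, for every sufficiently large $R$, the pair $(R,s)$ is admissible for all sufficiently large $s$.*

*Proof.* The function $J$ also satisfies (a)–(c); let $\ell$ be its constant in (b). Let $\theta$ be a Lipschitz function that agrees with $J$ on $C$ near $x^*$. Take $a$ from Lemma 2.1 and fix $R\ge(2\ell+2)/a$. Put

$$U_r:=\{x\mid v(x)>0,\ \|x-x^*\|<r,\ J(x)<J(x^*)+r\}.$$

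We claim that, for small $r>0$,

$$\|\xi+R\nabla v(x)\|\ge2\ell+2\quad\text{for all }x\in U_r,\ \xi\in\partial J(x). \tag{2.5}$$

Any sequence $x^j\to_Jx\in U_r$ eventually lies in $U_r$, so it suffices to treat $\xi\in\hat\partial J(x)$. If $x\notin C$, the claim follows from (c), because $R$ is fixed and $\nabla v$ is bounded. If $x\in C$, then $\theta+\delta_C\ge J$ near $x$, with equality at $x$. Hence $\xi\in\hat\partial(\theta+\delta_C)(x)$, and Lemma 2.1 applies.

Shrink $r$ so that (b) holds on $\mathcal B_r(x^*)$. Take $s$ so large that (2.2) forces $\|x-x^*\|<r$, and let $\alpha:=\min\{1,r,1/(2s)\}$. Every $x$ considered in (2.1) lies in $U_r$. By (b), the number $t:=s\|x-x^*\|$ satisfies $t^2<2\ell t+1$, so $t<2\ell+1$. Now (2.5) gives $\operatorname{dist}(0,\partial E(x))\ge1$. ∎

Call $\phi:[0,\infty)\to[0,\infty)$ a *cusp* if it is concave and nondecreasing, $\phi(0)=0$, and $\phi(t)/t\to\infty$ as $t\downarrow0$. Examples are $t^q$ with $0<q<1$ and the function equal to $1$ for $t>0$.

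**Proposition 2.1.** *Let $\Phi_0$ be locally Lipschitz and let $\phi,\phi_1,\dots,\phi_N$ be cusps. Then $\Psi$ is steep along $C$ at $x^*$ in each of the following cases.*

(i) *$\mathcal X$ and $D_1,\dots,D_N$ are nonempty polyhedra, $A_1,\dots,A_N$ are matrices, and*

$$\Phi(x)=\Phi_0(x)+\sum_i\phi_i(\operatorname{dist}(A_ix,D_i)),\qquad C=\{x\in\mathcal X\mid A_ix\in D_i\text{ whenever }A_ix^*\in D_i\}.$$

(ii) *$\mathcal X$ is the space of all matrices of a given size, $\sigma_1(x)\ge\sigma_2(x)\ge\cdots$ are the singular values, and*

$$\Phi(x)=\Phi_0(x)+\sum_i\phi(\sigma_i(x)),\qquad C=\{x\mid\operatorname{rank}x\le\operatorname{rank}x^*\}.$$

*Proof.* Let $\Phi_2$ be the sum of the cusp terms that vanish at $x^*$. Then $\Phi_2\ge0$, $\Phi_2=0$ on $C$, and $\Phi-\Phi_2$ has a Lipschitz constant $L$ near $x^*$. The set $C$ is convex in (i) and a smooth manifold near $x^*$ in (ii). This proves (a) and (b).

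Since $C$ is closed, it suffices to check (c) for regular subgradients. Let $x\in\mathcal X\setminus C$ be near $x^*$. Let $t>0$ be the largest argument of a cusp in $\Phi_2(x)$, and let $\varphi$ be that cusp. Take $\bar x\in C$ to be the projection of $x$ in (i), and a truncated singular value decomposition of $x$ in (ii). Then $\|\bar x-x\|\le\kappa't$ for a constant $\kappa'$; in (i) this is Hoffman's bound.

Passing from $x$ to $x+\epsilon(\bar x-x)$, with $0<\epsilon<1$, multiplies each argument in $\Phi_2$ by at most $1-\epsilon$. Hence every $\xi\in\hat\partial\Psi(x)$ satisfies

$$\langle\xi,\bar x-x\rangle\le L\|\bar x-x\|-t\varphi'_-(t),\qquad\text{and so}\qquad\|\xi\|\ge\varphi'_-(t)/\kappa'-L,$$

where $\varphi'_-$ is the left derivative. If $x\to_\Psi x^*$, then $t\to0$ and $\varphi(t)\to0$. This eventually excludes the cusps that are discontinuous at $0$. For the others, $\varphi'_-(t)\to\infty$. ∎

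Case (i) includes $\ell_q$, $\ell_0$, group sparsity, and the composite terms of [4, Corollary 2.2]. If $c$ and $d$ are affine, Hoffman's bound shows that PE holds at every feasible point in this case.

We next compare PE with AM-regularity [6, Definition 2.6]. For (1.1), the latter says that the mapping

$$\mathcal M(x):=\partial\Psi(x)+\{\nabla G(x)y\mid y\in Y,\ \langle y,G(x^*)\rangle=0\}$$

is outer semicontinuous along $x\to_\Psi x^*$.

**Example 2.1.** Consider sparse optimization with nonnegative orthonormal columns:

$$\mathcal X=\{Z\mid Z\ge0\},\qquad c(Z)=\tfrac12(Z^TZ-I),\qquad\Phi(Z)=\textstyle\sum_{i,j}|Z_{ij}|^{1/2}.$$

The columns of a feasible $Z^*$ have disjoint supports, and so do those of every $Z$ in the set $C$ of Proposition 2.1(i). Normalizing the columns of $Z$ proves (2.3) with $\kappa=2$. Thus PE holds at *every* feasible point.

Now let $a=1/\sqrt2$, and let $Z^*$ have rows $(a,0,0)$, $(a,0,0)$, $(0,1,0)$, $(0,0,1)$, $(0,0,0)$. Three conditions fail at $Z^*$.

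- *BQ.* The matrix unit at position $(5,1)$ lies in $\partial^\infty\Phi(Z^*)$, and its negative lies in $\mathcal N_{\mathcal F}(Z^*)$.
- *The error bound on $\mathcal X$, and hence RCPLD.* Replacing the last row by $(t,t,0)$, $t>0$, gives violation $O(t^2)$ and distance at least $t$ from $\mathcal F$.
- *AM-regularity.* Obtain $Z^t$ by replacing the first row of $Z^*$ by $(a,t,t)$. Let $\Lambda$ be symmetric with zero diagonal, $\Lambda_{12}=\Lambda_{13}=1/(2t)$, and $t\Lambda_{23}=-a/(2t)-1/(2\sqrt t)$. The first row of $\nabla c(Z^t)\Lambda=Z^t\Lambda$ is $(1,-1/(2\sqrt t),-1/(2\sqrt t))$. Subgradients of $\Psi$ are arbitrary at zero entries. Hence all the sets $\mathcal M(Z^t)$ contain one fixed matrix $W$ with $W_{11}-W_{21}=1$. Every $W\in\mathcal M(Z^*)$, however, has $W_{11}=W_{21}$.

## 3. An augmented Lagrangian method with trial steps for problem (1.1).

Given $\lambda^k=(\lambda_c^k,\lambda_d^k)\in Y$ and $\rho_k>0$, the AL function is

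$$\mathcal L_k(x):=J(x)+\frac{\|P(\lambda^k+\rho_kG(x))\|^2-\|\lambda^k\|^2}{2\rho_k}.$$

For $\beta>0$, let $h_\beta(t):=t^2/(2\beta)$ if $0\le t\le\beta$, and $h_\beta(t):=t-\beta/2$ if $t>\beta$. Then $t-\beta/2\le h_\beta(t)\le t$. The function $h_\beta\circ v$ is $C^1$, with gradient $\nabla G(x)P(G(x))/\max\{\beta,v(x)\}$.

At iteration $k$, a *descent* on a function $\Theta$ from $z$ returns any point $z'$ with

$$\Theta(z')\le\Theta(z),\qquad\operatorname{dist}(0,\partial\Theta(z'))\le\epsilon_k.$$

**Algorithm 3.1.** Choose a safeguard $B\in[0,\infty]$, $\lambda^0\in Y$ with $\|\lambda^0\|\le B$, $\rho_0>0$, $\gamma>1$, $\tau,\eta\in(0,1)$, and $\Upsilon\ge J(x^{\rm feas})$. Choose $\epsilon_k\in(0,1]$ with $\epsilon_k\to0$, positive integers $N_k\to\infty$, and a list $\{(R_j,s_j)\}_{j\ge1}$ that is dense in $(0,\infty)^2$. For $k=0,1,\dots$, do the following.

(1) Put $\beta_k:=\epsilon_k/\rho_k$. Choose $z$ with $\mathcal L_k(z)\le\Upsilon$, for instance $x^{k-1}$ if it qualifies and $x^{\rm feas}$ otherwise.

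(1a) Replace $z$ by the result of a descent on $\mathcal L_k$ from $z$.

(1b) For $1\le i\le N_k$, let $\hat z^i$ minimize $\Psi+2^i\|\cdot-z\|^2$ over $\mathcal B_1(z)$. For $1\le j\le N_k$, compute a trial point by a descent on

$$J(x)+R_jh_{\beta_k}(v(x))+\tfrac{s_j}2\|x-z\|^2, \tag{3.1}$$

starting from whichever of $z,\hat z^1,\dots,\hat z^{N_k}$ gives (3.1) the least value.

(1c) If some trial point $w$ has $\mathcal L_k(w)\le\mathcal L_k(z)-\beta_k$, set $z:=w$ and return to (1a). Otherwise set $x^k:=z$.

(2) Put $y^k=(\mu^k,\nu^k):=P(\lambda^k+\rho_kG(x^k))$. Let $\lambda^{k+1}$ be the projection of $y^k$ onto $\{\lambda\mid\|\lambda\|\le B\}$, and put

$$\pi_k:=\max\{\|c(x^k)\|,\ \|\min\{\nu^k/\rho_k,-d(x^k)\}\|\}.$$

(3) If $k>0$ and $\pi_k\le\eta\pi_{k-1}$, keep $\rho_{k+1}:=\rho_k$. Otherwise put

$$\rho_{k+1}:=\max\{\gamma\rho_k,\|\lambda_c^{k+1}\|^{1+\tau},\|\lambda_d^{k+1}\|^{1+\tau}\}.$$

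For $B=\infty$, this is [4, Algorithm 3.1] with a particular procedure for its first step.

Since $P$ is nonexpansive and positively homogeneous,

$$\big|\,\|P(\lambda^k+\rho_kG(x))\|-\rho_kv(x)\big|\le\|\lambda^k\|. \tag{3.2}$$

Consequently,

$$J(x)-\frac{\|\lambda^k\|^2}{2\rho_k}\le\mathcal L_k(x)\le J(x)+\|\lambda^k\|v(x)+\frac{\rho_k}2v(x)^2. \tag{3.3}$$

Thus $x^{\rm feas}$ always qualifies in step (1). The functions $\mathcal L_k$ and (3.1) are lower semicontinuous and bounded below, so descents exist by Ekeland's principle. Each return to (1a) lowers $\mathcal L_k$ by at least $\beta_k$, so step (1) terminates.

Checking the cases $d_i(x^k)>0$ and $d_i(x^k)\le0$ shows that $[d_i(x^k)]_+\le|\min\{\nu_i^k/\rho_k,-d_i(x^k)\}|\le\nu^k_i/\rho_k$. Together with (3.2), this gives

$$v(x^k)\le\sqrt2\,\pi_k,\qquad\rho_k\pi_k\le\|y^k\|+\|\lambda^k\|,\qquad\|\lambda^{k+1}\|\le\|y^k\|\le\|\lambda^k\|+\sqrt2\,\rho_k\pi_k. \tag{3.4}$$

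The first lemma does not use the trial points. Its part (i) follows the argument of [4, Theorem 3.1(i)].

**Lemma 3.1.** (i) *We have $\pi_k\to0$. The ratio $\|\lambda^k\|/\rho_k$ is bounded, and it tends to $0$ if $\rho_k\to\infty$.*

(ii) *If $\sup_k(\|\lambda^{k+1}\|-\|\lambda^k\|)<\infty$, in particular if $B<\infty$, then $\liminf_k(\mathcal L_k(x^k)-J(x^k))\ge0$.*

*Proof.* Case (a): $\{\rho_k\}$ is bounded. Then $\rho_k$ is eventually constant and $\pi_k$ eventually decreases geometrically. By the last relation in (3.4), $\|\lambda^k\|$ and $\|y^k\|$ converge to the same finite limit. Both assertions follow.

Case (b): $\rho_k\to\infty$. Let $0=k_0<k_1<\cdots$ be the indices at which $\rho_k$ takes a new value. Step (3) gives

$$\pi_k\le\eta^{k-k_l}\pi_{k_l}\quad\text{for }k_l\le k\le k_{l+1}-2. \tag{3.5}$$

Put $\Delta:=\Upsilon-\inf J$. From $\mathcal L_k(x^k)\le\Upsilon$ we get $\|y^k\|^2\le\|\lambda^k\|^2+2\Delta\rho_k$. Hence, by (3.4),

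$$\pi_k\le2\|\lambda^k\|/\rho_k+\sqrt{2\Delta/\rho_k}. \tag{3.6}$$

For $l\ge1$, step (3) gives $\|\lambda^{k_l}\|\le\sqrt2\,\rho_{k_l}^{1/(1+\tau)}$. So $\|\lambda^{k_l}\|/\rho_{k_l}\to0$ and $\pi_{k_l}\to0$. For $k_l\le k<k_{l+1}$, (3.4) and (3.5) yield

$$\frac{\|\lambda^k\|}{\rho_k}\le\frac{\|\lambda^{k_l}\|}{\rho_{k_l}}+\frac{\sqrt2\,\pi_{k_l}}{1-\eta}.$$

With (3.6), this proves (i).

For (ii), it suffices by (3.3) to show that $\|\lambda^k\|^2/\rho_k\to0$. This is clear if $B<\infty$. Let $B=\infty$, so that $y^k=\lambda^{k+1}$. Let $D>0$ be an upper bound for the increments of $\|\lambda^k\|$, and put $a_l:=\|\lambda^{k_l}\|$. Then $\rho_{k_l}\pi_{k_l}\le2a_l+D$. For $k$ as in (3.5),

$$\|\lambda^{k+1}\|-\|\lambda^k\|\le\min\{D,\sqrt2(2a_l+D)\eta^{k-k_l}\}\le\big(\sqrt2D(2a_l+D)\big)^{1/2}\eta^{(k-k_l)/2}.$$

The remaining increment, at $k=k_{l+1}-1$, is at most $D$. Summing gives $\|\lambda^k\|\le(\sqrt{a_l}+D')^2$ for $k_l\le k\le k_{l+1}$, with $D'$ independent of $l$. Thus $\sqrt{a_l}=O(l)$, and $\|\lambda^k\|=O(l^2)$ on this range. Since $\rho_k\ge\gamma^l\rho_0$ there, the claim follows. ∎

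The next lemma is the key step. Its hypotheses do not include convergence of $\Phi(x^k)$.

**Lemma 3.2.** *Let $\{x^k\}_{\mathcal K}\to x^*\in\mathcal F$, and let $(R,s)$ be a listed pair that is admissible at $x^*$. For large $k$, denote by $T_k$ and $w^k$ the function* (3.1) *and the trial point for this pair in the last pass through step* (1b)*, where $z=x^k$. Then*

$$\limsup_{k\in\mathcal K}T_k(w^k)\le J(x^*), \tag{3.7}$$

*and for all large $k\in\mathcal K$,*

$$v(w^k)\le\beta_k,\qquad\mathcal L_k(x^k)\le J(w^k)+(\|\lambda^k\|+\tfrac32)\beta_k,\qquad\|y^k\|\le\|\lambda^k\|+2R+2. \tag{3.8}$$

*Proof.* All limits are taken along $\mathcal K$. Fix $i\ge1$ with $2^i\ge s/2$. For large $k$ we have $N_k\ge i$ and $x^*\in\mathcal B_1(x^k)$, so

$$\Psi(\hat z^i)+2^i\|\hat z^i-x^k\|^2\le\Psi(x^*)+2^i\|x^*-x^k\|^2=\Psi(x^*)+o(1).$$

Let $\underline\Psi$ be the minimum of $\Psi$ on $\mathcal B_2(x^*)$, and put $r_i:=2^{-i/2}(\Psi(x^*)-\underline\Psi+1)^{1/2}$. Then $\hat z^i\in\mathcal B_{r_i}(x^*)$ for large $k$, and

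$$T_k(w^k)\le T_k(\hat z^i)\le\Psi(x^*)+\max_{\mathcal B_{r_i}(x^*)}(f+Rv)+o(1).$$

Letting $k\to\infty$ and then $i\to\infty$ proves (3.7).

Since $J$ is bounded below, (3.7) shows that $\{w^k\}_{\mathcal K}$ is bounded. Hence $E(w^k)\le T_k(w^k)+o(1)<J(x^*)+\alpha$ for large $k$, with $\alpha$ as in (2.1). If $v(w^k)>\beta_k$, then $\partial T_k(w^k)=\partial E(w^k)+s(x^*-x^k)$, and (2.1) gives

$$\alpha\le\operatorname{dist}(0,\partial E(w^k))\le\epsilon_k+s\|x^k-x^*\|.$$

This is impossible for large $k$, which proves the first relation in (3.8).

Step (1c) did not accept $w^k$, so $\mathcal L_k(x^k)<\mathcal L_k(w^k)+\beta_k$. By (3.3) and $\rho_k\beta_k\le1$, the second relation follows.

Finally, $J(w^k)\le T_k(w^k)\le T_k(x^k)\le J(x^k)+Rv(x^k)$. Insert this into the second relation, multiply by $2\rho_k$, and use (3.2) to get

$$\|y^k\|^2-\|\lambda^k\|^2\le2R(\|y^k\|+\|\lambda^k\|)+2\|\lambda^k\|+3.$$

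Hence $(\|y^k\|-R)^2\le(\|\lambda^k\|+R+2)^2$, which gives the third relation. ∎

We can now prove the main result.

**Theorem 3.1.** *Let $\{x^k\}$ be generated by Algorithm* 3.1*, and let $\{x^k\}_{\mathcal K}\to x^*$.*

(i) *We have $v(x^k)\to0$, and $x^*$ is feasible.*

(ii) *Suppose that $B<\infty$ and PE holds at $x^*$. Then $\{\Phi(x^k)\}_{\mathcal K}\to\Phi(x^*)$, the sequence $\{y^k\}_{\mathcal K}$ is bounded, and $x^*$ is a KKT point with every accumulation point of $\{y^k\}_{\mathcal K}$ as a multiplier.*

(iii) *Suppose that $B=\infty$, $\{x^k\}$ is bounded, and PE holds at each of its accumulation points. Then $\{\Phi(x^k)\}_{\mathcal K}\to\Phi(x^*)$ and $x^*$ is a KKT point.*

*Proof.* Part (i) follows from Lemma 3.1(i), (3.4), and the closedness of $\mathcal X$.

The admissible pairs form an open set, so the list contains an admissible pair for each point at which PE holds. Fix such a pair $(R,s)$ for $x^*$.

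In both (ii) and (iii), the hypothesis of Lemma 3.1(ii) holds. In case (iii), suppose instead that $\|\lambda^{k+1}\|-\|\lambda^k\|\to\infty$ along a subsequence. Then $x^k$ converges along a further subsequence, and the last relation in (3.8), applied at that limit, gives a contradiction.

By Lemma 3.1(i), $\|\lambda^k\|\beta_k=\epsilon_k\|\lambda^k\|/\rho_k\to0$. Lower semicontinuity and Lemmas 3.1 and 3.2 now give, along $\mathcal K$,

$$\begin{aligned}J(x^*)-o(1)&\le J(x^k)\le\mathcal L_k(x^k)+o(1)\le J(w^k)+o(1)\\&\le T_k(w^k)-\tfrac s2\|w^k-x^k\|^2+o(1)\le J(x^*)-\tfrac s2\|w^k-x^k\|^2+o(1).\end{aligned}$$

Therefore $x^k\to_Jx^*$ and $w^k\to_Jx^*$. In particular, $\Phi(x^k)\to\Phi(x^*)$.

Put $u^k:=RP(G(w^k))/\beta_k\in Y$. Since $v(w^k)\le\beta_k$, we have $\|u^k\|\le R$, $0\le\langle u^k,G(w^k)\rangle\le R\beta_k$, and

$$\operatorname{dist}\big(0,\partial J(w^k)+\nabla G(w^k)u^k\big)\le\epsilon_k+s\|w^k-x^k\|\to0 .$$

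Passing to a convergent subsequence of $\{u^k\}_{\mathcal K}$ shows that $x^*$ is a KKT point. This proves (iii).

In case (ii), (3.8) gives $\|y^k\|\le B+2R+2$ for large $k\in\mathcal K$. By step (1a),

$$\operatorname{dist}\big(0,\partial J(x^k)+\nabla G(x^k)y^k\big)\le\epsilon_k. \tag{3.9}$$

Moreover,

$$\{\nu_i^k\}_{\mathcal K}\to0\quad\text{whenever }d_i(x^*)<0. \tag{3.10}$$

Indeed, if $\rho_k\to\infty$, then $\nu_i^k=0$ for large $k\in\mathcal K$ because $\|\lambda^k\|/\rho_k\to0$. Otherwise (3.10) follows from $\pi_k\to0$. Taking limits in (3.9) and (3.10) completes the proof of (ii). ∎

**Corollary 3.1.** *Let $B<\infty$ and $\{x^k\}_{\mathcal K}\to x^*$. Suppose that $\Psi$ is steep along $C$ at $x^*$ and the error bound holds on $C$. Then the conclusions of Theorem* 3.1(ii) *hold, and $x^k\in C$ for all large $k\in\mathcal K$.*

*Proof.* PE holds by Theorem 2.2. By Theorem 3.1(ii) and (3.9), $x^k\to_\Psi x^*$ and $\operatorname{dist}(0,\partial\Psi(x^k))$ is bounded along $\mathcal K$. Now apply Definition 2.3(c). ∎

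For $\ell_q$ and $\ell_0$, this means that $x^k$ eventually has the support of $x^*$ along $\mathcal K$. In Proposition 2.1(ii), it eventually has the rank of $x^*$.

*Remark.* Relations (3.9) and (3.10) hold for every $B$ and without PE. Thus, exactly as in [6], $x^*$ is also a KKT point whenever it is AM-regular and $\{\Phi(x^k)\}_{\mathcal K}\to\Phi(x^*)$. For $B<\infty$, the bound $\Upsilon$ serves only to make $x^*$ feasible. If it is dropped, so that no feasible point is needed, part (ii) still holds at every feasible accumulation point.

### 3.1. The trial subproblems.

Like $\mathcal L_k$, the function (3.1) is the sum of $\Psi$ and a $C^1$ function. The gradient of that function is locally Lipschitz whenever $\nabla f$ and $\nabla G$ are. The trial subproblems thus have the form treated by the proximal gradient method in [4, section 3.1], and only descent and approximate stationarity are required. The work can be reduced in three ways.

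First, $N_k$ may grow arbitrarily slowly. If $\Psi$ is bounded below, the ball in step (1b) can be omitted by taking $\underline\Psi=\inf\Psi$ in Lemma 3.2. The $\hat z^i$ are then ordinary proximal points.

Second, density of the list is used only to find an admissible pair. Under the hypotheses of Theorem 2.1 or 2.2, it is enough to list the pairs of powers of two whose entries exceed a prescribed threshold $R_{\min}$.

Third, suppose that $B<\infty$ and $\Phi$ is continuous on $\mathcal X$. Then the $\hat z^i$ can be omitted, because $T_k(x^k)\to J(x^*)$ already gives (3.7). Pair $j$ can also be skipped whenever $\|P(\lambda^k+\rho_kG(z))\|\le R_j$. If the admissible pair is skipped in the last pass, then $\|y^k\|\le R$; otherwise Lemma 3.2 applies. Theorem 3.1(ii) again follows from (3.9) and (3.10). With the list above, no trial is computed as long as the multipliers have norm at most $R_{\min}$.

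## 4. Sharpness of the results.

We first show that the trial steps cannot be removed.

**Example 4.1.** Let $\mathcal X=[-1,1]^3$ and consider

$$\min_{x\in\mathcal X}\ -x_1+|x_2|^{1/2}+|x_3|^{1/2}\quad\text{s.t.}\quad c(x):=x_2(x_2-x_1^4)^2+x_2^5-x_3=0 .$$

The origin is feasible and $\nabla c(0)=(0,0,-1)^T\ne0$. The restricted constraint $c(x_1,0,0)$ vanishes identically, so it satisfies both RCPLD and the error bound. The origin is not a KKT point, since the first component of the KKT inclusion reads $0=-1$. By Corollary 3.1, Algorithm 3.1 with $B<\infty$ cannot accumulate there.

Let $\lambda\ge0$ and $\rho\ge2^{128}$; the constant can be absorbed by scaling $c$. Let $x$ minimize $\mathcal L:=J+\lambda c+\frac\rho2c^2$ over

$$D:=\{x\mid0\le x_1\le\tfrac12,\ \tfrac12x_1^4\le x_2\le2x_1^4,\ x_3=0\}.$$

On $D$ we have $c\ge x_1^{20}/32$. At $(t,t^4,0)$ we have $J=-t+t^2$ and $c=t^{20}$. Taking $t>0$ small shows that $\mathcal L(x)<0$. Hence $x_1>0$ and $\rho x_1^{40}/2^{11}<x_1$, which gives $x_1<1/8$.

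Suppose that $x_2$ equals $x_1^4/2$ or $2x_1^4$. Then $c(x)\ge x_1^{12}/8$. The point $(t,t^4,0)\in D$ with $t=2x_1$ has $c\le x_1^{12}/16$ and $J<-x_1\le J(x)$, contradicting minimality. So $x$ minimizes $\mathcal L$ locally in the plane $x_3=0$. Leaving this plane changes $\mathcal L$ by $|x_3|^{1/2}+O(|x_3|)$, so $x$ is a local minimizer of $\mathcal L$ in $\mathbb R^3$.

Run [4, Algorithm 3.1], or its safeguarded version, with $x^{\rm feas}=0$, zero initial multiplier, and $\rho_0=2^{128}$. The local minimizers just constructed are stationary and satisfy $\mathcal L<0\le\Upsilon$, so they are valid iterates. The multipliers remain nonnegative because $c\ge0$ on $D$. The proof of Lemma 3.1(i) gives $c(x^k)\to0$, and hence $x^k\to0$. Thus [4, Theorem 3.2] does not hold as stated.

We now show that the error bound in Corollary 3.1 cannot be weakened, even if the subproblems are solved globally. This is a non-Lipschitz counterpart of the minimality result in [1].

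**Theorem 4.1.** *Let $\Psi$ be bounded below, steep along $C$ at $x^*\in\mathcal F$, and equal on $C$ near $x^*$ to a $C^1$ function $\psi$. Suppose that the error bound on $C$ fails at $x^*$. Then there is a $C^1$ function $f$ with the following properties.*

(i) *$J$ is bounded below and coercive, and $x^*$ is the unique global solution of* (1.1)*.*

(ii) *For every $B<\infty$, every run of Algorithm* 3.1 *in which each $x^k$ globally minimizes $\mathcal L_k$ satisfies $x^k\to x^*$ and $\sup_k\|y^k\|=\infty$.*

*Proof.* Step 1. Put $H:=\Psi-\psi$. We claim that, for every $M\ge0$,

$$H_M:=H-M\operatorname{dist}(\cdot,C)\ge0\quad\text{near }x^*. \tag{4.1}$$

On some ball $\mathcal B_r(x^*)$, the function $H_M$ vanishes on $C$ and satisfies $H_M\ge-\ell'\|\cdot-x^*\|$ for some $\ell'\ge0$. Suppose that $H_M(z^j)<0$ with $z^j\to x^*$. Let $\tilde z^j$ minimize $H_M+(\ell'+1)\|\cdot-z^j\|$ over the ball. Then $H_M(\tilde z^j)<0$ and $\|\tilde z^j-z^j\|\le\ell'\|z^j-x^*\|$. Hence $\tilde z^j\notin C$ and $\tilde z^j\to_\Psi x^*$. By Fermat's rule and the sum rule, $\operatorname{dist}(0,\partial\Psi(\tilde z^j))$ is bounded for large $j$. This contradicts Definition 2.3(c) and proves (4.1).

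Using a smooth cutoff, replace $\psi$ by $\inf\Psi-\|\cdot-x^*\|^2$ outside a small ball about $x^*$. We may then assume that $H$ is nonnegative and coercive on $\mathbb R^n$.

Step 2. Choose $z^j\to x^*$ in $C$ with $\operatorname{dist}(z^j,C\cap\mathcal F)>j^2v(z^j)$. Let $a^j$ minimize $v+\|\cdot-z^j\|/j$ over $C$. Then

$$\|a^j-z^j\|\le jv(z^j)<\operatorname{dist}(z^j,C\cap\mathcal F).$$

Hence $a^j\to x^*$, $v_j:=v(a^j)>0$, and $r_j:=jv_j/4\to0$. By minimality, $v\ge v_j-\|\cdot-a^j\|/j$ on $C$. Thus $v\ge v_j/2$ on $C\cap\mathcal B_{2r_j}(a^j)$, and in particular $x^*\notin\mathcal B_{2r_j}(a^j)$.

Let $L>0$ be a Lipschitz constant of $v$ near $x^*$. If $x\in\mathcal F\cap\mathcal B_{r_j}(a^j)$, its nearest points in $C$ lie in $\mathcal B_{2r_j}(a^j)$. Therefore $\operatorname{dist}(x,C)\ge v_j/(2L)$ for large $j$. By (4.1),

$$M_j:=\min\Big\{\sqrt j,\ \inf_{\mathcal F\cap\mathcal B_{r_j}(a^j)}H/v_j\Big\}\to\infty,$$

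where $\inf\emptyset=\infty$. Keep only a subsequence of indices for which $H(a^j)=0$ and the balls $\mathcal B_{r_j}(a^j)$ are disjoint.

Let $\chi:\mathbb R^n\to[0,1]$ be smooth and supported in the unit ball, with $\chi(0)=1$. Define

$$b(x):=\sum_jM_jv_j\,\chi\big((x-a^j)/r_j\big).$$

On the $j$th ball, both $\|\nabla b(x)\|$ and $b(x)/\|x-x^*\|$ are $O(M_j/j)$, which tends to $0$. So $b$ is $C^1$ and bounded, and $b\le H$ on $\mathcal F$.

Let $\omega\ge0$ be a smooth function whose zero set is the closed set $\{x^*\}\cup\{a^j\}_j$. Put $f:=\omega-b-\psi$, so that $J=H-b+\omega$. Then $J\ge\omega$ on $\mathcal F$ and $J(x^*)=0$, which proves (i). Also $J(a^j)=-M_jv_j$.

Step 3. Let $V_k:=\mathcal L_k(x^k)=\min\mathcal L_k\le0$. Lemma 3.1(ii) gives $J(x^k)\le V_k+o(1)$. Hence $\{x^k\}$ is bounded, and its accumulation points are feasible with $J\le0$. Thus $x^k\to x^*$, and $V_k\to0$ by lower semicontinuity. Evaluating (3.3) at $a^j$ gives

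$$V_k\le-(M_j-B)v_j+\rho_kv_j^2/2\quad\text{for all }j,k. \tag{4.2}$$

If $\{\rho_k\}$ were bounded, one large $j$ would bound all $V_k$ above by a negative constant. Therefore $\rho_k\to\infty$. With $k_l$ as in Lemma 3.1, $\rho_{k_{l+1}}=\gamma\rho_{k_l}$ for large $l$, because $B<\infty$.

Suppose that $\{y^k\}$ is bounded. Then $v(x^k)=O(1/\rho_k)$ by (3.2), and (3.3) gives

$$V_{k_{l+1}}\le\mathcal L_{k_{l+1}}(x^{k_l})\le J(x^{k_l})+O(1/\rho_{k_l})\le V_{k_l}+O(1/\rho_{k_l}).$$

Summing from $l$ onward and using $V_k\to0$, we see that $\rho_{k_l}V_{k_l}$ is bounded below. For each large $j$, however, there is $l$ with $1\le\rho_{k_l}v_j\le\gamma$. Then (4.2) gives $\rho_{k_l}V_{k_l}\le B-M_j+\gamma^2/2$, which tends to $-\infty$. This contradiction proves (ii). ∎

Corollary 3.1 and Theorem 4.1 both apply to $\ell_q$ and $\ell_0$ on a polyhedron, with arbitrary $C^1$ constraints. For these regularizers, the safeguarded method has bounded multipliers along all subsequences converging to $x^*$, for every run and every $f$ with $J$ bounded below, if and only if the constraints restricted to the support of $x^*$ satisfy the error bound (2.3).
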